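# On Sequential Least Absolute Deviation Estimators and the Breakdown of Joint Estimation for the 2-dimensional Sinusoidal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least absolute deviation (LAD) estimator of $p$ superimposed 2-dimensional sinusoids is recommended as a protection against outliers, and it requires a non-convex search over $2p$ frequency coordinates. We prove that its breakdown point is only of order $p^{-4}$. We then show that it is better to fit the components one at a time. If the frequencies satisfy no integer relation, which holds for almost all frequencies, a sequential LAD procedure started from zero is strongly consistent and attains the limiting distribution of the joint estimator. It needs only $p$ global 2-dimensional searches, and the noise need not have moments, symmetry or median zero. The procedure also recovers every component, with error of optimal order, when a fraction of order $p^{-1/2}$ of the data is replaced adversarially. The exponent $1/2$ is sharp for the procedure, and the condition on the frequencies cannot be dropped.

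**Keywords:** 2-dimensional sinusoidal model; breakdown point; heavy tailed noise; Laplace periodogram; least absolute deviation; sequential estimation.

## 1 Introduction

Consider observations on the grid $[T]\times[S]$ from the model
$$y(t,s)=\sum_{k=1}^p\Big(A_k^0\cos(\lambda_k^0t+\mu_k^0s)+B_k^0\sin(\lambda_k^0t+\mu_k^0s)\Big)+\epsilon(t,s),\tag{1}$$
where $p$ is known and the amplitudes and frequencies are not. This is a standard model for the regular part of a texture (Francos et al., 1993).

Roy, Mitra and Archak (2023), extending Kim et al. (2000), minimize the sum of absolute residuals jointly over all $4p$ parameters. They state strong consistency and asymptotic normality for noise with median zero and finite variance. Their evidence for resistance to outliers comes from simulations. Li and Song (2009) study the same criterion in one dimension. This leaves two questions: how many outliers does the estimator withstand, and how can it be found without good starting values?

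For least squares, the second question is answered by extracting one sinusoid at a time (Prasad et al., 2008), possibly refitting the earlier ones as in the RELAX algorithm of Li and Stoica (1996). The justification is orthogonality, which LAD lacks. LAD responds to the signs of the residuals, and the sign of a sum of sinusoids has spectral lines at integer combinations of the true frequencies. These cause the spurious peaks of the Laplace periodogram (Li, 2008, 2013).

Kundu (preprint) cites the difficulty of computing and analysing LAD estimators, and uses sequential weighted least squares instead. Naik and Kundu (2026) give a coordinate descent algorithm for the 1-dimensional LAD criterion, and report that it is sensitive to initialization. We know of no earlier proof that a componentwise LAD method finds the true frequencies.

Outliers have also been studied in sparse recovery, for random outlier positions (Fernandez-Granda et al., 2018) and for incoherent Hankel matrices (Cai et al., 2021). Chen and De (2020) note that an adversarial fraction of order $1/p$ defeats every method on some signals. They pass this barrier for integer frequencies with coefficients in a lattice.

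This paper answers both questions.

* The joint LAD estimator has breakdown point of exact order $p^{-4}$, for every data set.
* For almost all frequencies, sequential LAD is consistent and, after local refitting, has the same limiting distribution as the joint estimator.
* For the same frequencies, sequential LAD withstands an adversarial fraction of exact order $p^{-1/2}$.

The main tool is Lemma 3.2, which takes the place of orthogonality. It shows that every spurious frequency loses to the strongest true component by a definite margin.

Section 2 describes the procedure and the assumptions. Section 3 treats the fit of one sinusoid, and Section 4 the full procedure. Section 5 gives the breakdown point of the joint estimator, and Section 6 concludes. All proofs are in the Appendix.

## 2 Sequential LAD methodology and model assumptions

Write $x=(t,s)$, $u_x=(t/T,s/S)$, $\omega=(\lambda,\mu)$ and $n=TS$. For a function $h$ on the grid, $\langle h\rangle$ is its average and $\|h\|$ is the maximum of $|h|$. A sinusoid of amplitude $b\ge0$ is a function $b\cos(\omega\cdot x+\phi)$.

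Let $f_k$ be the $k$-th term of (1), with frequency $\omega_k=(\lambda_k^0,\mu_k^0)$ and amplitude $\rho_k$. Put $f=\sum_k f_k$, and let $\rho_{\min},\rho_{\max}$ be the extreme amplitudes. All limits are taken as $\min\{T,S\}\to\infty$.

Frequencies are searched over $\Omega=[\delta,\pi-\delta]^2$, where $\delta=\min\{T,S\}^{-1/2}$. Amplitudes are unrestricted. Fix an integer $J\ge0$, and start from $\hat f_1=\dots=\hat f_p=0$. To *update* $\hat f_j$ over a set of frequencies is to replace it by any minimizer of
$$Q(h)=\Big\langle\Big|y-\sum_{i\ne j}\hat f_i-h\Big|\Big\rangle$$
among sinusoids $h$ with frequency in that set. At a fixed frequency, this is a linear LAD regression with two coefficients.

For $k=1,\dots,p$, stage $k$ has two parts.

1. **Global step.** Update $\hat f_k$ over $\Omega$. Around the frequency obtained, fix the window
$$W_k=\{\omega\in\Omega:\ T|\lambda-\hat\lambda_k|\le1,\ S|\mu-\hat\mu_k|\le1\}.$$
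2. **Local steps.** Perform $J$ sweeps. A sweep updates $\hat f_j$ over $W_j$ for $j=1,\dots,k$ in turn.

The case $J=0$ is plain sequential LAD.

**Assumption 1.** Each $\rho_k>0$ and each $\omega_k\in(0,\pi)^2$. The frequencies are *non-resonant*: $\sum_k m_k\omega_k\notin2\pi\mathbb Z^2$ for every non-zero $m\in\mathbb Z^p$.

**Assumption 2.** The $\epsilon(x)$ are i.i.d. with distribution function $G$. There are $\sigma,\gamma>0$ such that $\mathbb P(\epsilon\in I)\ge\gamma|I|/\sigma$ for every interval $I\subset[-\sigma,\sigma]$.

**Assumption 3.** Equation (1) holds outside a set of at most $\eta n$ grid points. This set and the values of $y$ on it are arbitrary, and may depend on the noise and on $(T,S)$.

Non-resonance excludes a set of Lebesgue measure zero. It holds in all the simulations of Roy et al. (2023). Assumption 2 covers normal, Cauchy and slash noise. It survives, with a smaller $\gamma$, if errors are independently replaced by gross errors with any probability below one. Thus $\eta$ need only count adversarial outliers.

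Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $\gamma$. In particular they do not depend on $p$.

## 3 Asymptotic results for a one component fit

The first lemma describes how a trial frequency, which may vary with $(T,S)$, can interact with the true ones. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\mathbf e_j$ be the unit vectors of $\mathbb Z^p$.

**Lemma 3.1.** *Let Assumption 1 hold. For each grid in a sequence, choose $\omega\in\Omega$ and $\phi\in\mathbb T$. Along a subsequence, the empirical distribution of*
$$(u_x,\ \omega_1\cdot x,\dots,\omega_p\cdot x,\ \omega\cdot x+\phi)$$
*converges weakly to the law of a vector $(u,\theta,\psi)\in[0,1]^2\times\mathbb T^p\times\mathbb T$, in which $u$ and $\theta$ are independent and uniform.*

*Given $u$, the pair $(\theta,\psi)$ is uniform either on $\mathbb T^{p+1}$ or on a coset $\{m\cdot\theta+l\psi=\mathrm{const}\}$. Here $m\in\mathbb Z^p$ and $l\ge1$ do not depend on $u$. If $m=0$, then $l\ge3$. If $l=1$ and $m=\pm\mathbf e_j$, then $T(\lambda-\lambda_j^0)$ and $S(\mu-\mu_j^0)$ converge.*

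*Proof.* See Appendix A.1.

Put $\Phi(v)=\mathbb E(|\epsilon+v|-|\epsilon|)$. This function is convex and 1-Lipschitz for every noise law. For a bounded random variable $X$, taken independent of $\epsilon$, put $L(X)=\mathbb E\Phi(X)$. Given $a_1,\dots,a_p\ge0$ and $\theta$ uniform on $\mathbb T^p$, define
$$R=\sum_ja_j\cos\theta_j,\qquad R_j=R-a_j\cos\theta_j,\qquad \tau=\sigma+\Big(\sum_ja_j^2\Big)^{1/2}.$$

**Lemma 3.2.** *Let Assumption 2 hold.*

*(i) If $D$ is independent of $R$, $\mathbb ED=0$, $|D|\le w$ and $\mathbb ED^2\ge w^2/4$, then*
$$L(R+D)-L(R)\ge \frac{cw^2}{\tau+w}.$$

*(ii) Let $(\theta,\psi)$ have one of the conditional laws of Lemma 3.1, and let $a=a_1=\max_ja_j>0$. Exclude the case in which $l=1$ and $m=\pm\mathbf e_j$ with $a_j>a/2$. Then for every $b\ge0$,*
$$L(R-b\cos\psi)-L(R_1)\ge\frac{c(a+b)^2}{\tau+b}.\tag{2}$$

*Proof.* See Appendix A.2.

We also need an inequality of Nikolskii type. Its $L^2$ analogue on an interval is known (Kós, 2008; Erdélyi, 2017), and Ostrovskii (2024) has related bounds in discrete time. We include a proof of the form used here.

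**Lemma 3.3.** *Every sum $h$ of $p$ sinusoids satisfies $\|h\|\le Cp^4\langle|h|\rangle$, with $C$ absolute.*

*Proof.* See Appendix A.3.

## 4 Asymptotic results for the multiple components fit

The following is the main result.

**Theorem 4.1.** *There are $c_0,C_0>0$, depending only on $\gamma$, with the following property. Let Assumptions 1–3 hold, put $q=C_0\eta\sqrt p$, and suppose that*
$$\eta\le c_0\min\Big\{\frac1{\sqrt p},\frac{\rho_{\min}}\sigma\Big\},\qquad q^{J+1}\rho_{\max}\le\frac{\rho_{\min}}{10}.\tag{3}$$
*Then almost surely, after relabelling the fitted components,*
$$\limsup\ \max_k\|\hat f_k-f_k\|\le\Delta:=\max\{C_0\eta\sigma,\ q^{J+1}\rho_{\max}\}.$$
*The limits superior of $|\hat A_k-A_k^0|$ and $|\hat B_k-B_k^0|$ are at most $\Delta$, and that of $T|\hat\lambda_k-\lambda_k^0|+S|\hat\mu_k-\mu_k^0|$ is at most $\pi\Delta/\rho_k$.*

*In particular, if $\eta=0$, the estimator is strongly consistent for every $J\ge0$.*

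*Proof.* See Appendix A.4.

The constants are chosen with $c_0C_0\le1/10$, so that $q\le1/10$. The second condition in (3) therefore holds once $J\ge\log_{10}(\rho_{\max}/\rho_{\min})$.

No estimator can improve the order $\eta\sigma$, by the usual two-point argument. For normal or Cauchy noise of scale $\sigma$, changing one amplitude by a small multiple of $\eta\sigma$ changes the law of each observation by at most $\eta/2$ in total variation. The two samples can then be coupled to differ in at most $\eta n$ places, with probability tending to one.

The next theorem gives the limiting distribution. Let $\hat\xi\in\mathbb R^{4p}$ have blocks
$$\hat\xi_k=\big(\hat A_k-A_k^0,\ \hat B_k-B_k^0,\ T(\hat\lambda_k-\lambda_k^0),\ S(\hat\mu_k-\mu_k^0)\big).$$

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, with $\eta=0$. Suppose that $G$ has a density $g$ near $0$ that is continuous at $0$. Use any fixed $J\ge0$ in the first $p-1$ stages, and at least $\log n$ sweeps in the last. Then, after relabelling,*
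$$\sqrt n\,\hat\xi\ \xrightarrow{d}\ N_{4p}\Big(0,\ \frac{G(0)(1-G(0))}{g(0)^2}\,\Sigma^{-1}\Big),$$
*where $\Sigma$ is block diagonal with blocks*
$$\Sigma_k=\begin{pmatrix}1/2&0&B_k^0/4&B_k^0/4\\0&1/2&-A_k^0/4&-A_k^0/4\\B_k^0/4&-A_k^0/4&\rho_k^2/6&\rho_k^2/8\\B_k^0/4&-A_k^0/4&\rho_k^2/8&\rho_k^2/6\end{pmatrix}.$$

*Proof.* See Appendix A.5.

When $G(0)=1/2$, this is the law given by Roy et al. (2023) for the joint estimator.

Neither the rate $p^{-1/2}$ nor non-resonance can be removed from Theorem 4.1.

**Theorem 4.3.** *Let Assumption 2 hold, and let $p$ be large enough in terms of $\gamma$. The following statements hold almost surely, for every $J$.*

*(i) Let Assumption 1 hold with equal amplitudes, and let the noise be symmetric. There is a contamination with $\eta=C_1p^{-1/2}$, where $C_1$ is absolute, under which*
$$T|\hat\lambda_1-\lambda_k^0|+S|\hat\mu_1-\mu_k^0|\to\infty\quad\text{for every }k.$$

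*(ii) There is a signal with equal amplitudes and $p$ distinct, resonant frequencies in $(0,\pi)^2$ for which, without any outliers, $(\hat\lambda_1,\hat\mu_1)$ converges to a frequency absent from the signal.*

*Proof.* See Appendix A.6.

## 5 Breakdown point of the joint LAD estimator

Let $\mathcal M_p\subset\mathbb R^n$ be the closure of the set of sums of $p$ sinusoids with frequencies in $[0,\pi]^2$. A joint LAD fit is a minimizer of $\langle|y-h|\rangle$ over $\mathcal M_p$. Taking the closure ensures that one exists.

The breakdown point $\eta^*(y)$ is the smallest fraction of the observations whose replacement can make such a fit arbitrarily large. This is the notion of Donoho and Huber (1983), applied to fitted values as in Stromberg and Ruppert (1992).

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for every $p$, every grid with $\min\{T,S\}\ge p^2$ and every data set $y$,*
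$$cp^{-4}\le\eta^*(y)\le Cp^{-4}.$$

*Proof.* See Appendix A.7.

The proof uses a principle from linear regression: LAD breaks down when the outlier positions carry half of the $L^1$ mass of some model function (He et al., 1990; Ellis and Morgenthaler, 1992). Nakatsukasa and Townsend (2021) treat the analogous question for polynomials in one variable. In the present model, $p$ nearly equal frequencies can concentrate their mass in a corner of the image.

The effect is already substantial for $p=2$. With $z=t/T+s/S-1$, the function
$$z^3=\lim_{\kappa\to0}\kappa^{-3}(2\sin\kappa z-\sin2\kappa z)$$
belongs to $\mathcal M_2$. In the limit, the points with $|z|>z_0$ form a fraction $(1-z_0)^2$ of the grid and carry a fraction $1-5z_0^4+4z_0^5$ of the mass. The choice $z_0=0.685$ gives $\eta^*<0.1$ on large grids.

Fixed positive weights in the joint criterion cannot close the gap with Theorem 4.1. The function $\cos(\lambda(t+s))\,\mathbb 1\{p\mid t+s\}$ belongs to $\mathcal M_p$ and is supported on about $n/p$ points, so that many outliers break every weighted fit.

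Roy et al. (2023) confine the amplitudes to a compact set, which makes every fit bounded. However, the construction in Appendix A.7 can be carried out with amplitudes that do not depend on $T$ and $S$. It therefore displaces the fit by any prescribed amount once that set is large enough. We make no claim for the case where a tight amplitude bound is known.

## 6 Conclusion

Joint LAD estimation breaks down at a fraction of order $p^{-4}$. For non-resonant frequencies, the sequential procedure has the same limiting distribution, needs no starting values, and withstands a fraction of order $p^{-1/2}$.

The results of Section 4 are asymptotic with $p$ fixed, and they do not say how large the grid must be. They also exclude exactly harmonic textures, whose frequencies are resonant. Theorem 4.3(ii) shows that some exclusion of this kind is necessary for the procedure.

## References

Cai, H., Cai, J.-F., Wang, T. and Yin, G. (2021). Accelerated structured alternating projections for robust spectrally sparse signal recovery. arXiv:1910.05859.

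Chen, X. and De, A. (2020). Reconstruction under outliers for Fourier-sparse functions. arXiv:1907.04274.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* 87.

Erdélyi, T. (2017). Inequalities for exponential sums. *Sb. Math.* 208.

Fernandez-Granda, C., Tang, G., Wang, X. and Zheng, L. (2018). Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.

Francos, J. M., Meiri, A. Z. and Porat, B. (1993). A unified texture model based on a 2-D Wold-like decomposition. *IEEE Trans. Signal Process.* 41.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* 58.

Kim, T. S., Kim, H. K. and Choi, S. H. (2000). Asymptotic properties of LAD estimators of a nonlinear time series regression model. *J. Korean Statist. Soc.* 29.

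Kós, G. (2008). Two Turán type inequalities. *Acta Math. Hungar.* 119.

Kundu, D. Robust spectral analysis of sinusoidal signal in heavy tail impulsive noise environment. Preprint, IIT Kanpur.

Li, J. and Stoica, P. (1996). Efficient mixed-spectrum estimation with applications to target feature extraction. *IEEE Trans. Signal Process.* 44.

Li, T.-H. (2008). Laplace periodogram for time series analysis. *J. Amer. Statist. Assoc.* 103.

Li, T.-H. (2013). *Time Series with Mixed Spectra*. CRC Press.

Li, T.-H. and Song, K.-S. (2009). Estimation of the parameters of sinusoidal signals in non-Gaussian noise. *IEEE Trans. Signal Process.* 57.

Naik, Z. and Kundu, D. (2026). Least absolute deviations estimation for sinusoidal models. arXiv:2606.13242.

Nakatsukasa, Y. and Townsend, A. (2021). Error localization of best $L_1$ polynomial approximants. arXiv:1902.02664.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

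Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory* 1.

Prasad, A., Kundu, D. and Mitra, A. (2008). Sequential estimation of the sum of sinusoidal model parameters. *J. Statist. Plann. Inference* 138.

Roy, S., Mitra, A. and Archak, N. K. (2023). On strong consistency and asymptotic normality of least absolute deviation estimators for 2-dimensional sinusoidal model. arXiv:2301.03229.

## A Appendix

### A.1 Proof of Lemma 3.1

For $\alpha\in\mathbb R^2$, reduce both coordinates modulo $2\pi$ to $(-\pi,\pi]$ and put $[\alpha]=(T\alpha_1,S\alpha_2)$. By a diagonal argument, choose a subsequence along which $\phi$ converges and, for every $(m,l)\in\mathbb Z^{p+1}$, the vector $[\sum_jm_j\omega_j+l\omega]$ either converges or tends to infinity.

The pairs for which it converges form a subgroup $\Gamma$. By Assumption 1, $\Gamma$ contains no $(m,0)$ with $m\ne0$. Hence $\Gamma=\{0\}$, or $\Gamma=\mathbb Z(m,l)$ with $l\ge1$. In the second case, let $v$ be the limit belonging to the generator.

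For smooth $F$, summation by parts in one coordinate gives $|\langle F(u_x)e^{i\alpha\cdot x}\rangle|\le C_F/|[\alpha]|$. So the empirical mean of $F(u)e^{i(m'\cdot\theta+l'\psi)}$ tends to zero if $(m',l')\notin\Gamma$. If $(m',l')=k(m,l)$, it is a Riemann sum and tends to $\int F(u)e^{ik(v\cdot u+l\phi)}du$. These limits identify the stated law, with coset $m\cdot\theta+l\psi=v\cdot u+l\phi$.

Since $|[2\omega]|\ge2\delta\min\{T,S\}\to\infty$, we have $(0,2)\notin\Gamma$. Thus $l\ge3$ when $m=0$. Finally, $\omega+\omega_j$ stays away from $2\pi\mathbb Z^2$, so $(\mathbf e_j,1)\notin\Gamma$, while $(-\mathbf e_j,1)\in\Gamma$ is the asserted convergence. ∎

### A.2 Proof of Lemma 3.2

**A small ball bound.** We first show that
$$\mathbb P(|\epsilon+R|\le r)\ge\frac{cr}{\tau+r}\qquad(r>0).\tag{4}$$
The variable $Z=\sum_ja_je^{i\theta_j}$ is rotation invariant. So $R$ has the law of $|Z|\cos\theta_0$, with $\theta_0$ uniform and independent of $Z$. By Markov's inequality, $\mathbb P(|Z|\le2\tau)\ge3/4$.

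Condition on $|Z|=z\le2\tau$. If $|v|\le(z+\sigma)/2$, some value of $z\cos\theta_0$ lies within $\sigma/2$ of $v$. As $z\cos\theta_0$ is $z$-Lipschitz in $\theta_0$,
$$\mathbb P(|z\cos\theta_0-v|\le\sigma)\ge\frac{\sigma}{2\pi(z+\sigma)}.$$
By Assumption 2, the law of $\epsilon+z\cos\theta_0$ therefore dominates the constant density $\gamma/(2\pi(z+\sigma))$ on $|v|\le(z+\sigma)/2$. Since $z+\sigma\le3\tau$, (4) follows. It also applies to every partial sum of $R$.

**A gap in Jensen's inequality.** Let $Y$ be measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that $\mathbb E(D\mid\mathcal F)=0$, that $|D|\le w$, and that $\mathbb E(D^2\mid\mathcal F)\ge w^2/4$ on an event $H\in\mathcal F$.

The quantity $\mathbb E(|Y+D|-|Y|\mid\mathcal F)$ is non-negative. On $H$ we have $\mathbb E(|D|\mid\mathcal F)\ge w/4$, so there it is at least $w/4-2|Y|$. Hence
$$\mathbb E(|Y+D|-|Y|)\ge\frac w8\,\mathbb P\big(H\cap\{|Y|\le w/16\}\big).\tag{5}$$
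Part (i) follows from (4) and (5) with $Y=\epsilon+R$.

**Comparison of true components.** For $j\ne1$, let $F(b)$ be the value of $L(R_j)$ when $a_1$ is replaced by $b$. Then $F$ is convex, $F(a)=L(R_j)$ and $F(a_j)=L(R_1)$. By convexity and (i),
$$L(R_j)-L(R_1)\ge\Big(1-\frac{a_j}a\Big)\big(F(a)-F(0)\big)\ge\frac{ca(a-a_j)}\tau.\tag{6}$$
The final bound is trivial for $j=1$.

**Proof of (ii).** There are four cases.

*Case 1: there is no relation, or $m=0$.* Then $\psi$ is independent of $\theta$, $\mathbb E\cos\psi=0$ and $\mathbb E\cos^2\psi=1/2$. By (i),
$$L(R-b\cos\psi)-L(R)\ge \frac{cb^2}{\tau+b},\qquad L(R)-L(R_1)\ge \frac{ca^2}{\tau}.$$
Adding these gives (2).

In the other cases we choose an index $j$ with $m_j\ne0$ and put
$$Y=\epsilon+R_j,\qquad D=a_j\cos\theta_j-b\cos\psi,\qquad w=a_j+b.$$
Let $\mathcal F$ be generated by $\epsilon$ and the $\theta_i$ with $i\ne j$. By orthogonality of characters, $\mathbb E(e^{i(k\theta_j+k'\psi)}\mid\mathcal F)=0$ unless $(k,k')\in\mathbb Z(m_j,l)$. In particular, $\mathbb E(D\mid\mathcal F)=0$.

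*Case 2: some $j$ has $m_j\ne0$ and $(|m_j|,l)\ne(1,1)$.* None of $(2,0)$, $(0,2)$, $(1,\pm1)$ lies in $\mathbb Z(m_j,l)$. Thus $\mathbb E(D^2\mid\mathcal F)=(a_j^2+b^2)/2\ge w^2/4$. By (4) and (5),
$$L(R-b\cos\psi)-L(R_j)\ge\frac{c(a_j+b)^2}{\tau+b}.\tag{7}$$
Add (6), and use $(a_j+b)^2+(a-a_j)^2\ge(a+b)^2/2$, to obtain (2).

*Case 3: $l=1$, all non-zero entries of $m$ are $\pm1$, and there are at least two of them.* Choose two such indices $i\ne j$ with $a_i\le a_j$. Then $\cos\psi=\cos(\theta_j+\alpha)$, where $\alpha$ equals $\pm\theta_i$ plus a function of the remaining $p-2$ angles. On $H=\{\cos\alpha\le0\}$,
$$\mathbb E(D^2\mid\mathcal F)=\tfrac12(a_j^2+b^2-2a_jb\cos\alpha)\ge w^2/4.$$

Condition on $\epsilon$ and the remaining angles. The set $\{|\cos\theta_i|\le1/32\}$ is invariant under $\theta_i\mapsto\theta_i+\pi$, and this shift changes the sign of $\cos\alpha$. So $H$ and $|a_i\cos\theta_i|\le w/32$ hold together with conditional probability bounded below by an absolute constant.

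By (4), $|\epsilon+R_j-a_i\cos\theta_i|\le w/32$ with probability at least $cw/(\tau+w)$. Now (5) gives (7), and (2) follows as in Case 2.

*Case 4: $l=1$, $m=\pm\mathbf e_j$ and $a_j\le a/2$.* Here $D$ is a sinusoid in $\theta_j$ with amplitude between $|b-a_j|$ and $b+a_j$. By (i) and (6), the left side of (2) is at least $c\{(b-a_j)^2+a^2\}/(\tau+b)$. This implies (2). ∎

### A.3 Proof of Lemma 3.3

Let $F(t)=\sum_{j=1}^k\beta_jz_j^t$ with $|z_j|=1$. We claim that on any block of $N$ consecutive integers,
$$\max|F|\le\frac{Ck^2}N\sum|F|.\tag{8}$$
Applying (8) in $t$ and then in $s$, with $k=2p$, proves the lemma.

The claim is trivial if $N\le32k^2$. Otherwise put $d=\lfloor N/(2k)\rfloor$, so that $d\ge N/(4k)\ge8k$. After scaling, translating and possibly reflecting, we may assume that $\max|F|=|F(0)|=1$ and that the block contains $0,\dots,kd-1$.

We first bound the growth of $F$. Fix $0\le t_0<d$, and define
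$$F_0(m)=F(t_0+md),\qquad F_i(m)=F_{i-1}(m+1)-z_i^dF_{i-1}(m).$$
Then $F_k=0$, and $|F_i(0)|\le2^i$ for $i<k$. Induction on $m$ gives $|F_i(m)|\le2^i3^m$. Hence $|F(t)|\le3^{t/d}$ for all $t\ge0$.

Put $r=e^{-4/d}$, and expand the Blaschke product
$$\prod_j\frac{z-rz_j}{1-r\bar z_jz}=\sum_{t\ge0}b_tz^t.$$
It vanishes at each $rz_j$, so $\sum_tb_tr^tF(t)=0$. Also $|b_0|^2=r^{2k}\ge e^{-1}$, and Parseval's identity gives $\sum_{t\ge1}|b_t|^2=1-r^{2k}\le8k/d$. By the Cauchy–Schwarz inequality,
$$e^{-1}\le\frac{8k}d\Big(\sum_{0\le t<kd}|F(t)|^2+\sum_{t\ge kd}e^{-4t/d}\Big)\le\frac{32k^2}N\sum|F|+4ke^{-4k}.$$
The last term is less than $1/(2e)$, which proves (8). ∎

### A.4 Proof of Theorem 4.1

**Step 1: removing the noise.** Fix $M$, and let $r$ range over sums of at most $2p$ sinusoids with amplitudes at most $M$. For each fixed accuracy, this class has a net in the norm $\|\cdot\|$ whose size is polynomial in $n$. The variables $|\epsilon(x)+r(x)|-|\epsilon(x)|$ are independent, uniformly bounded and 1-Lipschitz in $r(x)$.

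Hoeffding's inequality and a union bound give deviation probabilities of the form $\mathrm{poly}(n)e^{-\kappa n}$ with $\kappa>0$. These are summable over $(T,S)$. So almost surely, for every integer $M$,
$$\sup_r\big|\langle|\epsilon+r|-|\epsilon|\rangle-\langle\Phi(r)\rangle\big|\to0.$$
Fix a realization with this property. The rest of the proof is deterministic.

Consider an update, and let $r$ be $f$ minus the other fitted components. If all amplitudes involved are bounded, then for sinusoids $h,h'$,
$$Q(h)-Q(h')\ge\langle\Phi(r-h)\rangle-\langle\Phi(r-h')\rangle-2\eta\|h-h'\|-o(1).\tag{9}$$
Indeed, replacing one observation changes its contribution to $n(Q(h)-Q(h'))$ by at most $2\|h-h'\|$.

**Step 2: envelopes.** It suffices to show that every sequence of grids has a subsequence along which the conclusions hold. There are finitely many updates, so we may pass to a subsequence at each one.

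Write $f_j=\mathrm{Re}(z_je^{i\omega_j\cdot x})$, where $z_j=A_j^0-iB_j^0$. Say that a sequence $h=\mathrm{Re}(ze^{i\omega\cdot x})$ *tracks* $f_j$ if $z$ and $v=(T(\lambda-\lambda_j^0),S(\mu-\mu_j^0))$ converge. Using the same letters for the limits, we then have, uniformly in $x$,
$$f_j-h=\mathrm{Re}\big(\zeta_j(u_x)e^{i\omega_j\cdot x}\big)+o(1),\qquad\zeta_j(u)=z_j-ze^{iv\cdot u}.$$

Call $\Delta_j=\max_u|\zeta_j(u)|$ the *error*. By Lemma 3.1, $\|f_j-h\|\to\Delta_j$ and $\langle(f_j-h)^2\rangle\to\frac12\int|\zeta_j|^2$. Lemma 3.3 for two sinusoids then gives
$$\Delta_j^2\le C\int|\zeta_j(u)|^2du.\tag{10}$$
If $\Delta_j<\rho_j$, the argument of $ze^{iv\cdot u}/z_j$ stays within $\arcsin(\Delta_j/\rho_j)$ of zero on the whole square. Hence
$$|z-z_j|\le\Delta_j,\qquad|v_1|+|v_2|\le\pi\Delta_j/\rho_j.\tag{11}$$

Assume inductively that the components fitted so far track distinct true components, and call those *found*. For a component not yet found, put $\zeta_j\equiv z_j$.

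**Step 3: minimizers have bounded amplitude.** Uniformly on $\Omega$, a sinusoid of amplitude $b$ has mean square $b^2(1/2+o(1))$. So $Q$ is coercive and minimizers exist on large grids.

Suppose that the minimizer has amplitude above $M$ along a subsequence, and let $h$ be its rescaling to amplitude $M$. By convexity, $Q(h)\le Q(0)$. In every limit of Lemma 3.1, $\cos\psi$ has mean $0$ and mean square $1/2$ given $u$. So (9), the Lipschitz property of $\Phi$, and Lemma 3.2(i) with $R=0$ give
$$0\ge\frac{cM^2}{\sigma+M}-2\limsup\|r\|-2\eta M.$$
This is impossible when $c_0$ is small and $M$ is large. We may therefore assume that the amplitude and phase of each minimizer converge.

**Step 4: a global step finds a new component.** Let $a$ be the largest amplitude not yet found, say that of $f_1$. Assume that all current errors are at most $a/10$. Apply Lemma 3.1 to the minimizer $h$, and let $b$ be its limiting amplitude.

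Suppose that $h$ does not track an unfound component of amplitude above $a/2$. For each $u$, apply Lemma 3.2(ii) with $a_j=|\zeta_j(u)|$. The phases of the $\zeta_j(u)$ only translate the coset, and $\tau\le\bar\tau:=\sigma+\sqrt p\,a$. Integrate over $u$ and use (9) with $h'=f_1$. Since $Q(h)\le Q(f_1)$,
$$\frac{c(a+b)^2}{\bar\tau+b}\le2\eta(a+b).$$
As $a\le\bar\tau$, this gives $ca\le2\eta\bar\tau$. But (3) gives $\eta\bar\tau\le2c_0a$, a contradiction for small $c_0$. So $h$ tracks an unfound $f_j$ with $\rho_j>a/2$.

**Step 5: accuracy of an update.** Suppose that the minimizer $h$ tracks $f_j$, and that $\omega_j$ lies in the set searched. Put $E=\max_{i\ne j}\max_u|\zeta_i(u)|$, with $E=0$ if $p=1$. Apply Lemma 3.2(i) at each $u$, and use (9) with $h'=f_j$. This yields
$$\frac{c\int|\zeta_j|^2}{\sigma+\sqrt p\,E+\Delta_j}\le2\eta\Delta_j.$$
By (10), $\Delta_j\le C\eta(\sigma+\sqrt p\,E+\Delta_j)$. If $C\eta\le1/2$, then with $C_0=4C$,
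$$\Delta_j\le\max\{C_0\eta\sigma,\ qE\}.\tag{12}$$

**Step 6: induction over the stages.** Decrease $c_0$ so that $c_0C_0\le1/10$. Then $q\le1/10$ and $C_0\eta\sigma\le\rho_{\min}/10$.

Suppose that a stage begins with the hypothesis of Step 4, which is vacuous at the first stage. By (12), the new component has error at most $a/10<\rho_j/5$. By (11), its window eventually contains $\omega_j$. By Step 3, every later update over that window tracks $f_j$ along a subsequence, and so obeys (12).

It follows from (12) that no error ever exceeds $\max\{C_0\eta\sigma,q\rho_{\max}\}$. Let $a'$ be the largest amplitude still unfound after the global step, with $a'=0$ at the last stage. Put
$$M_i=\max\{C_0\eta\sigma,\ qa',\ q^{i+1}\rho_{\max}\}.$$
Before the sweeps, all errors are at most $M_0$. If they are at most $M_i$ before a sweep, then (12) bounds each updated error by $M_{i+1}\le M_i$. So after $J$ sweeps, all errors are at most $M_J$.

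If $a'>0$, then $M_J\le a'/10$ by (3), which is the hypothesis for the next stage. At the last stage $M_J=\Delta$. The bounds for the parameters follow from (11). ∎

### A.5 Proof of Theorem 4.2

In this proof, constants may depend on $p$, the signal and the noise law.

**All iterates are close to the truth.** By the proof of Theorem 4.1, $\hat\xi\to0$ almost surely after the last global step. Moreover, each window eventually contains all frequencies with $|v_1|,|v_2|\le1/2$.

Steps 3 and 5 of Appendix A.4 apply to any sequence of local updates whose inputs have bounded $\xi$. With $\eta=0$ they give error zero. So the updated block tends to zero uniformly over inputs with $|\xi|\le1$. By induction, the supremum of $|\xi|$ over all iterates of the last stage tends to zero almost surely.

**A quadratic expansion.** We use the method of Pollard (1985). Let $d_\xi$ be the signal with scaled parameter $\xi$, minus $f$. On $|\xi|\le1$, its derivatives in $\xi$ up to order three are bounded uniformly in $x,T,S$.

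By Lemma 3.1, $\langle\nabla d_0\nabla d_0^\top\rangle\to\Sigma$. The block $\Sigma_k$ is positive definite, since it is the Gram matrix of the linearly independent functions $\cos\theta$, $\sin\theta$ and $u_i(B_k^0\cos\theta-A_k^0\sin\theta)$, $i=1,2$.

Put $\nu=\mathbb E\,\mathrm{sgn}\,\epsilon$ and $\chi(\epsilon,v)=|\epsilon-v|-|\epsilon|+v\,\mathrm{sgn}\,\epsilon$. With $\chi=\chi(\epsilon(x),d_\xi(x))$,
$$\langle|\epsilon-d_\xi|-|\epsilon|\rangle=-\nu\langle d_\xi\rangle-\langle(\mathrm{sgn}\,\epsilon-\nu)d_\xi\rangle+\langle\mathbb E\chi\rangle+\langle\chi-\mathbb E\chi\rangle.$$
We treat the four terms in order.

1. The sums $\sum_te^{i\lambda t}$ and $\sum_t(t/T)e^{i\lambda t}$ are bounded for $\lambda$ near $\lambda_k^0$, and likewise in $s$. Hence $|\langle d_\xi\rangle|\le C|\xi|/n$.

2. Put $Z_n=\sqrt n\langle(\mathrm{sgn}\,\epsilon-\nu)\nabla d_0\rangle$. By the Lindeberg theorem, $Z_n\xrightarrow{d}N(0,(1-\nu^2)\Sigma)$. The Hessian of the second term is uniformly Lipschitz in $\xi$, and its entries have mean zero and variance $O(1/n)$. It is therefore uniformly $o_P(1)$, and the second term equals $-n^{-1/2}Z_n^\top\xi+o_P(1)|\xi|^2$.

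3. As $v\to0$, $\mathbb E\chi(\epsilon,v)=2\int_0^v(v-e)g(e)\,de=g(0)v^2(1+o(1))$. Assumption 2 gives $g(0)>0$.

4. We have $|\chi(\epsilon,v)-\chi(\epsilon,v')|\le2|v-v'|\,\mathbb 1\{|\epsilon|\le\max(|v|,|v'|)\}$. For small $r$, symmetrization and Dudley's entropy bound on a ball of $\mathbb R^{4p}$ give
$$\mathbb E\sup_{|\xi|\le r}|\langle\chi-\mathbb E\chi\rangle|\le Cr\sqrt{\mathbb P(|\epsilon|\le Cr)/n}\le Cr^{3/2}n^{-1/2}.$$
Summing over the radii $r=2^in^{-1/2}$ shows that the fourth term is $O_P(n^{-1/4})(|\xi|^2+1/n)$, uniformly near zero.

Thus, uniformly on any shrinking neighbourhood of zero,
$$\langle|\epsilon-d_\xi|-|\epsilon|\rangle=g(0)\xi^\top\Sigma\xi-n^{-1/2}Z_n^\top\xi+o_P(1)(|\xi|^2+1/n).\tag{13}$$

**Contraction.** The quadratic in (13) is minimized at
$$\xi^*=\frac{\Sigma^{-1}Z_n}{2g(0)\sqrt n}=O_P(n^{-1/2}).$$
Compare the output $\xi$ of an update of block $j$ with the vector obtained by replacing $\xi_j$ with $\xi_j^*$. The latter is admissible with probability tending to one. Since $\Sigma$ is block diagonal, (13) gives
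$$|\xi_j-\xi_j^*|\le\kappa_n\max\Big\{\max_{i\ne j}|\xi_i-\xi_i^*|,\ n^{-1/2}\Big\},$$
where $\kappa_n=o_P(1)$ is the same for all updates.

When $\kappa_n\le1/e$, after at least $\log n$ sweeps we have $|\hat\xi-\xi^*|\le C\max\{n^{-1},\kappa_nn^{-1/2}\}$. Hence $\sqrt n(\hat\xi-\xi^*)\to0$ in probability. The theorem follows because $1-\nu^2=4G(0)(1-G(0))$. ∎

### A.6 Proof of Theorem 4.3

**(i)** Let $\rho$ be the common amplitude, and take $a_j=\rho$ in the definition of $R$. The characteristic function of $\cos\theta_j$ is the Bessel function $\mathrm J_0$. For $p\ge4$, Fourier inversion bounds the densities of $R$ and $R_j$ by
$$\frac1{2\pi\rho}\int_{\mathbb R}|\mathrm J_0(t)|^{p-1}dt\le K:=\frac C{\rho\sqrt p},$$
with $C$ absolute. The function $v\mapsto L(R+v)$ is even, and its second derivative is at most $2K$. Hence $L(R+v)-L(R)\le Kv^2$. The same holds for $R_j$, so $L(R)-L(R_j)\le K\rho^2$.

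Take $\eta=9K\rho$, which is small for large $p$. Choose $\omega'\in(0,\pi)^2$ so that $\omega_1,\dots,\omega_p,\omega'$ are non-resonant. Let $\mathcal O$ be the set of $x$ for which $\omega'\cdot x$ is within $\pi\eta/2$ of $2\pi\mathbb Z$. It has limiting density $\eta/2$, and its indicator is asymptotically independent of $(u,\theta)$. Put $b=\eta/(8K)$ and set $y=b$ on $\mathcal O$. The uniform law in Step 1 of Appendix A.4 also holds for sums over the complement of this deterministic set.

The sinusoid $h'=b\cos(\omega'\cdot x)$ lies between $b/2$ and $b$ on $\mathcal O$. Therefore
$$\limsup\,\big(Q(h')-Q(0)\big)\le-\frac{\eta b}4+Kb^2=-\frac{\eta^2}{64K}<-K\rho^2.$$

Now let $h$ track some $f_j$. On $\mathcal O$ we have $|b-h|-b\ge-h$, and $\langle h\mathbb 1_{\mathcal O}\rangle\to0$. Off $\mathcal O$, apply Jensen's inequality in $\theta_j$. This gives
$$\liminf\,\big(Q(h)-Q(0)\big)\ge(1-\eta/2)\big(L(R_j)-L(R)\big)\ge-K\rho^2.$$

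So the first global minimizer tracks no true component along any subsequence. Its amplitude is bounded by Step 3 of Appendix A.4, so its scaled distance from each $\omega_k$ tends to infinity. Later updates remain in $W_1$.

**(ii)** Take $\lambda\in(0,\pi)$ with $\lambda/\pi$ irrational, and let
$$f(t,s)=-\sigma\sum_{k=1}^p\cos\Big(\Big(\lambda+\frac{2\pi k}{p+1}\Big)(t+s)\Big).$$
After reduction modulo $2\pi$ and changes of sign, the frequencies are distinct points of $(0,\pi)^2$, and none equals $(\lambda,\lambda)$.

Summing the geometric series shows that $f(t,s)=\sigma\cos(\lambda(t+s))$ unless $p+1$ divides $t+s$. So on large grids the data also follow a one component model with non-resonant frequency $(\lambda,\lambda)$, amplitude $\sigma$ and $\eta=2/(p+1)$.

If $2/(p+1)\le c_0$, Theorem 4.1 applies to that model with $J=0$. The frequency from the first global step therefore tends to $(\lambda,\lambda)$, and later updates remain in $W_1$. ∎

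### A.7 Proof of Theorem 5.1

**Lower bound.** Lemma 3.3 extends to $\mathcal M_p$ by continuity. Let $C$ be its constant, and let $y'$ differ from $y$ on a set $\mathcal O$ of at most $n/(4Cp^4)$ points. Then $\sum_{\mathcal O}|h|\le\frac14\sum|h|$ for every $h\in\mathcal M_p$.

Comparing a minimizer $h$ for $y'$ with the zero function gives
$$0\ge\sum\big(|y'-h|-|y'|\big)\ge\sum_{\mathcal O^c}\big(|h|-2|y|\big)-\sum_{\mathcal O}|h|\ge\tfrac12\sum|h|-2\sum|y|.$$
So the fit is bounded independently of the replaced values.

**Upper bound.** Put $k=\lfloor(p+2)/3\rfloor$ and $r(x)=(t/T+s/S)/2$. The identity
$$P(\sin^2\alpha)=\Big(\frac{\sin k\alpha}{\sin\alpha}\Big)^6$$
defines a polynomial $P$ of degree $3(k-1)\le p-1$. It satisfies $0\le P(r)\le r^{-3}$ on $(0,1]$, and $P(r)\ge(2k/\pi)^6$ for $0\le r\le k^{-2}$. Let
$$h(x)=\sqrt2\,P(r(x))\cos\Big(\frac\pi2(t+s)+\frac\pi4\Big),$$
so that $|h|=P(r)$.

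Write the cosine as the real part of an exponential, and replace $r$ by $(e^{i\kappa r}-1)/(i\kappa)$ inside that real part. The result is a sum of $p$ sinusoids with frequencies near $(\pi/2,\pi/2)$. It converges to $h$ as $\kappa\to0$, uniformly in $x,T,S$. Thus $h\in\mathcal M_p$.

Since $T,S\ge k^2$, at least $n/(4k^4)$ grid points have $r\le k^{-2}$. They contribute at least $cnk^2$ to $\sum|h|$.

For every $w>0$, at most $4w^2n$ grid points have $r\le w$. A dyadic decomposition therefore gives, for $K\ge1$,
$$\sum_{r>K/k^2}|h|\le\frac{32nk^2}K.$$
Choose $K$ to be a large absolute constant, and put $\mathcal O=\{r\le K/k^2\}$. Then
$$|\mathcal O|\le \frac{4K^2n}{k^4}\le\frac{Cn}{p^4},\qquad \sum_{\mathcal O}|h|-\sum_{\mathcal O^c}|h|\ge cnk^2.$$

Let $y'=Mh$ on $\mathcal O$ and $y'=y$ elsewhere. For any $B>0$ and any $h'$ with $\|h'\|\le B$,
$$\sum|y'-Mh|-\sum|y'-h'|\le nB-M\Big(\sum_{\mathcal O}|h|-\sum_{\mathcal O^c}|h|\Big).$$
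The right side is negative for large $M$. Every joint LAD fit to $y'$ then has norm above $B$. Since $B$ is arbitrary, $\eta^*(y)\le Cp^{-4}$. ∎
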